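\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\bm{Z}}
\newcommand{\I}{\bm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof and a Correction of the\\ Maximal Coding Rate Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Yu, Chan, You, Song and Ma on \emph{maximal coding rate reduction} (MCR$^2$) asserts that, under a condition on the coding precision, optimal features of different classes are orthogonal, and each class has the largest permitted rank, with singular values that are equal apart from at most one. We determine all optimal solutions, at every precision, from Hadamard's inequality and the sign of one derivative. The classes are always orthogonal, and the nonzero singular values of a class are always equal, without exception. The rank assertion cannot be proved as printed, because it is false: we give a counterexample with four samples. We replace the precision condition by a necessary and sufficient one, so that every true instance of the original statement is recovered. The printed condition is off by a logarithmic factor.
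\end{abstract}

\section{Context and Motivation}\label{sec:motivation}

Let $\Z=[\Z_1,\ldots,\Z_k]\in\R^{d\times m}$ hold the features of $m$ samples from $k\ge2$ classes, with the $m_j$ samples of class $j$ in the block $\Z_j$. Building on the lossy coding rate of \cite{ma}, Yu et al.\ \cite{yu} score $\Z$ at precision $\epsilon>0$ by its \emph{rate reduction}
\begin{equation*}
\Delta R(\Z)\doteq\frac12\log\det\Big(\I+\frac{d}{m\epsilon^2}\Z\Z^\top\Big)-\sum_{j=1}^k\frac{m_j}{2m}\log\det\Big(\I+\frac{d}{m_j\epsilon^2}\Z_j\Z_j^\top\Big).
\end{equation*}
Given integers $1\le d_j\le m_j$ with $\sum_jd_j\le d$, the question is which features solve\footnote{These conventions are implicit in \cite{yu}. If $k=1$, then $\Delta R\equiv0$. If $d_j>m_j$, then rank $d_j$ is impossible, and lowering $d_j$ to $m_j$ leaves the problem unchanged. The membership matrices $\bm\Pi_j$ of \cite[Theorem A.6]{yu} are taken to have entries $0$ and $1$, as the definition of the blocks and the proof there require. For $\bm\Pi_1=\bm\Pi_2=\I/2$ the two blocks would coincide.}
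\begin{equation}\label{eq:problem}
\max_{\Z}\ \Delta R(\Z)\quad\text{s.t.}\quad\|\Z_j\|_F^2=m_j,\quad\rank(\Z_j)\le d_j\qquad(j=1,\ldots,k).
\end{equation}

\textbf{Optimal features under norm constraints.} The answer given in \cite[Theorems 2.1 and A.6]{yu} assumes
\begin{equation}\label{eq:printed}
\epsilon^4<\min_j\ \frac{m_j}{m}\frac{d^2}{d_j^2}.
\end{equation}
It states that the blocks of an optimal solution are mutually orthogonal, that $\rank(\Z_j)=d_j$, and that either all $d_j$ nonzero singular values of $\Z_j$ agree or the largest $d_j-1$ of them do. The statement reappears with the same hypothesis in \cite[Appendix A]{chan}, and a version of it is \cite[Theorem 4.2]{book}. The proof in \cite{yu} uses six lemmas. It bounds $\Delta R$ through the strict concavity of $\log\det$, separates the classes by two replacement arguments, and studies the resulting scalar problem with the Karush--Kuhn--Tucker (KKT) and second-order conditions. It leaves open whether the exceptional singular value ever occurs. It also has a sign error in the KKT conditions, on which the rank assertion depends.

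\textbf{Optimal features under a norm penalty.} Wang et al.\ \cite{wang} replace the constraints by a Frobenius penalty. By classifying critical points, they show that local maximizers of the penalized objective have orthogonal blocks, each with equal nonzero singular values. This is the closest earlier result on exact equality that we know. Their Proposition~1 links it to the norm-constrained problem without rank bounds, but requires balanced classes and, for fixed $k$, an $\epsilon$ exponentially small in $m$.

\textbf{This work: a direct solution at every precision.} We solve \eqref{eq:problem} without multipliers, second-order optimality conditions or matrix concavity. The outcome for the three assertions of \cite{yu} is as follows.
\begin{enumerate}
\item \emph{Orthogonality} is proved, and \eqref{eq:printed} is not needed.
\item \emph{Equality of the nonzero singular values} is proved with no exceptional value, again without \eqref{eq:printed}.
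\item \emph{Maximal rank} does not follow from \eqref{eq:printed}. We prove it in exactly the cases where it is true.
\end{enumerate}

\section{Technical Approach and Method}

\subsection{Rate Reduction of Two Singular Values}

Write $T\doteq d/\epsilon^2$ and $a_j\doteq m_j/m\in(0,1)$, and for $a\in(0,1)$ put
\begin{equation*}
f_a(t)\doteq\log(1+at)-a\log(1+t),\qquad t\ge0 .
\end{equation*}
Scale the squared singular values of $\Z_j$ so that they sum to $T$. When the blocks are orthogonal, each scaled value $t$ contributes $f_{a_j}(t)$ to $2\Delta R$.

The difficulty is that $f_a$ is neither convex nor concave. It disappears if we describe two values $x,y$ by their sum $s$ and their \emph{product} $p$. Indeed,
\begin{equation}\label{eq:G}
f_a(x)+f_a(y)=G(p)\doteq\log(1+as+a^2p)-a\log(1+s+p),
\end{equation}
and with $s$ held fixed,
\begin{equation}\label{eq:key}
G'(p)=\frac{a^2}{1+as+a^2p}-\frac{a}{1+s+p}=\frac{a(1-a)(ap-1)}{(1+as+a^2p)(1+s+p)}.
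\end{equation}
So $G$ falls and then rises, and it can be maximal on $[0,s^2/4]$ only at an endpoint. At one endpoint $xy=0$, and at the other $x=y$.

\subsection{Properties of the Optimal Solutions}

All that remains to be chosen is the number $r$ of nonzero singular values in each class. With $r$ equal values, class $j$ contributes
\begin{equation*}
F_j(r)\doteq r\,f_{a_j}(T/r).
\end{equation*}
This leads to the following result, which Appendix~\ref{ap:main} states formally and proves in full.

\begin{theorem}[Informal Statement]
At every precision $\epsilon>0$, the optimal solutions of \eqref{eq:problem} are characterized by three properties.
\begin{itemize}
\item \emph{Between-class discriminative:} different classes span orthogonal subspaces.
\item \emph{Within-class isotropic:} the nonzero singular values of each class are equal.
\item \emph{Optimally diverse:} the rank of class $j$ maximizes $F_j$ over $\{1,\ldots,d_j\}$. It is forced to be $d_j$ precisely when rank $d_j$ does better than rank $d_j-1$, which is the case for small $\epsilon$.
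\end{itemize}
\end{theorem}

\textbf{Comparison to the original proof.} The plan of bounding $\Delta R$ by a sum over classes and then optimizing singular values is due to \cite{yu}, as is the function $f_a$ up to scaling. The upper bound in their Lemma~A.4 is an instance of Fischer's block determinant inequality \cite[Section 7.8]{hj}. We rotate each block first, so that Hadamard's inequality suffices and the scalar problem is reached in one step. The main saving is \eqref{eq:key}, which replaces the multiplier analysis of their Lemma~A.7 and also excludes the exceptional singular value.

\textbf{Relation to smoothing arguments.} Varying the product of two variables at fixed sum is a classical device. It is familiar from proofs of the inequality of arithmetic and geometric means and from extremal problems for symmetric multi-affine functions; for such problems see \cite{hoeffding}, and \cite{kkr} with its references. In the planar two-class case, Zhou et al.\ \cite{zhou} also express a rate reduction through logarithms of affine functions of one parameter, there the squared sine of an angle. What we add is the application to two singular values of one class, where the sign of $G'$ is that of $ap-1$.

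\section{Examples of Optimal Ranks}\label{sec:examples}

\textbf{A counterexample to the printed statement.} Take $k=2$, $d=m=4$, $m_1=m_2=d_1=d_2=2$ and $\epsilon^2=4/3$. Then $d\ge d_1+d_2$, and \eqref{eq:printed} holds because $16/9<2$. With $\bm e_i$ the standard basis vectors, direct evaluation gives
\[
\Delta R([\bm e_1,\bm e_1,\bm e_2,\bm e_2])=\log\frac54\ >\ \log\frac{49}{40}=\Delta R([\bm e_1,\bm e_2,\bm e_3,\bm e_4]).
\]
No other matrix with a block of rank two is optimal either. Here $a=1/2$ and $s=T=3$. Lemma~\ref{lem:bound} gives $2\Delta R(\Z)\le G(p_1)+G(p_2)$, where $p_j\in[0,9/4]$ is the product of the two scaled values of class $j$. Since
\[
e^{2G(p)}=\frac{(10+p)^2}{16(4+p)}=\frac{25}{16}-\frac{p(5-p)}{16(4+p)},
\]
we have $\Delta R(\Z)<\log(5/4)$ unless $p_1=p_2=0$. Thus \emph{both blocks of every optimal solution have rank one}, whereas \cite[Theorem A.6]{yu} asserts rank two.

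\textbf{The source of the error.} The proof of \cite[Lemma A.7]{yu} maximizes $\sum_pf(x_p)$ over a simplex. At a zero coordinate it derives $f'(0)\ge\lambda_0$, where $\lambda_0$ is the common value of $f'$ at the positive coordinates, and from this a contradiction. For a maximum, however, the KKT condition is $f'(0)\le\lambda_0$. This holds automatically here, so zero coordinates are not excluded.

\textbf{Other dimensions and class sizes.} Suppose that all $d_j\ge2$, and let $j$ attain the minimum in \eqref{eq:printed}. When the two sides of \eqref{eq:printed} are equal, $t=T/d_j$ satisfies $t^2=1/a_j$. Then \eqref{eq:key} gives $f_{a_j}(2t)>2f_{a_j}(t)$, so merging two of $d_j$ equal values is a strict improvement. By continuity this persists for slightly smaller $\epsilon$. For such $\epsilon$ condition \eqref{eq:printed} holds, yet by Theorem~\ref{thm:main} no optimal $\Z_j$ has rank $d_j$.

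\textbf{The CIFAR10 parameters.} The main supervised experiment of \cite{yu} has ten equal classes, $d=128$ and $\epsilon^2=0.5$. The largest common rank bound that fits is $d_j=12$. These values satisfy the sufficient condition of Proposition~\ref{prop:sharp}, since $T\sqrt{a_j}/d_j>6.7$ and $3+\sqrt{\log10}<4.6$. The original conclusion is therefore valid for them.

\section{Conclusion and Future Work}

Orthogonality and isotropy of optimal MCR$^2$ features come from two elementary inequalities and hold at every precision. The precision selects only the ranks, each through an explicit function of one variable. Like \cite{yu}, we assume that the ambient space has room for all classes. It would be useful to have an equally short analysis when $\sum_jd_j>d$ and the classes compete for dimensions.

\appendix

\section{Maximizers of the Rate Reduction Function}\label{ap:main}

Section~\ref{sec:prelim} recalls Hadamard's inequality with its proof, and Section~\ref{sec:bound} applies it to $\Delta R$. The formal theorem is in Section~\ref{sec:results} and its proof in Section~\ref{sec:proof}. From linear algebra we take for granted only the singular value and Cholesky decompositions.

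\paragraph{Notations} We keep $T$, $a_j$, $f_a$ and $F_j$ as above, and set $S_n\doteq\{\bm t\in[0,\infty)^n:\sum_\ell t_\ell=T\}$. For $\Z$ feasible in \eqref{eq:problem}, let $\sigma_{j1},\ldots,\sigma_{jd_j}$ be the $d_j$ largest singular values of $\Z_j$, in any order, and let $t_{j\ell}\doteq T\sigma_{j\ell}^2/m_j$. The constraints give $\bm t_j=(t_{j\ell})_\ell\in S_{d_j}$. Logarithms are natural.

\subsection{Preliminaries}\label{sec:prelim}

\begin{lemma}[Hadamard's inequality]\label{lem:hadamard}
A symmetric positive definite matrix $\bm M$ satisfies $\det\bm M\le\prod_iM_{ii}$, with equality exactly when $\bm M$ is diagonal.
\end{lemma}
\begin{proof}
Write $\bm M=\bm C\bm C^\top$ with $\bm C$ triangular. Then $0<\det\bm M=\prod_iC_{ii}^2\le\prod_i\sum_\ell C_{i\ell}^2=\prod_iM_{ii}$. Equality forces $\bm C$, and hence $\bm M$, to be diagonal. The converse is clear.
\end{proof}

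\subsection{An Attained Upper Bound on Rate Reduction}\label{sec:bound}

\begin{lemma}\label{lem:bound}
Every feasible $\Z$ satisfies
\begin{equation}\label{eq:bound}
2\Delta R(\Z)\le\sum_{j=1}^k\sum_{\ell=1}^{d_j}f_{a_j}(t_{j\ell}),
\end{equation}
with equality exactly when $\Z_i^\top\Z_j=\bm0$ for all $i\ne j$. Every choice of the vectors $\bm t_j\in S_{d_j}$ comes from a feasible $\Z$ for which equality holds.
\end{lemma}
\begin{proof}
Multiplying $\Z_j$ on the right by an orthogonal matrix changes neither side of \eqref{eq:bound}, nor the column space of $\Z_j$. By the singular value decomposition we may thus assume that the columns of each $\Z_j$ are orthogonal, with lengths $\sigma_{j1},\ldots,\sigma_{jd_j},0,\ldots,0$. Since $\Z\Z^\top$ and $\Z^\top\Z$ have the same nonzero eigenvalues, Lemma~\ref{lem:hadamard} gives
\[
\det\Big(\I+\frac Tm\Z\Z^\top\Big)=\det\Big(\I+\frac Tm\Z^\top\Z\Big)\le\prod_{j,\ell}(1+a_jt_{j\ell}).
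\]
Equality means that $\Z^\top\Z$ is diagonal, that is, that the blocks are mutually orthogonal. The determinant for class $j$ in $\Delta R$ equals $\prod_\ell(1+t_{j\ell})$, so taking logarithms yields \eqref{eq:bound}.

For the last claim, place columns of lengths $\sqrt{m_jt_{j\ell}/T}$ on distinct coordinate axes and set the remaining columns to zero. This is possible because $\sum_jd_j\le d$ and $d_j\le m_j$.
\end{proof}

\subsection{Main Results: All Optimal Solutions}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $k\ge2$, $1\le d_j\le m_j$, $\sum_jd_j\le d$ and $\epsilon>0$. A feasible $\Z$ is optimal in \eqref{eq:problem} if and only if, with $r_j\doteq\rank(\Z_j)$,
\begin{itemize}
\item[(i)] \emph{(Between-class discriminative)} $\Z_i^\top\Z_j=\bm0$ for all $i\ne j$;
\item[(ii)] \emph{(Within-class isotropic)} all nonzero singular values of each $\Z_j$ equal $\sqrt{m_j/r_j}$;
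\item[(iii)] \emph{(Optimally diverse)} each $r_j$ maximizes $F_j$ over $\{1,\ldots,d_j\}$.
\end{itemize}
Moreover, for each class $j$,
\begin{itemize}
\item[(iv)] \emph{(Maximal rank)} $r_j=d_j$ in every optimal solution if and only if $d_j=1$ or $F_j(d_j)>F_j(d_j-1)$. This holds in particular when $\epsilon^2\le\frac17\frac{m_j}{m}\frac{d}{d_j}$.
\end{itemize}
\end{theorem}

If the criterion in (iv) holds for all $j$, we obtain the whole conclusion of \cite[Theorem A.6]{yu}, always in its first alternative.\footnote{The value $m_j/d_j$ in that statement refers to the squared singular values, as the end of its proof shows.} If it fails for some $j$, then some optimal solution violates that conclusion. Hence no weaker hypothesis on $\epsilon$ can yield it.

\subsection{Proof of Main Results}\label{sec:proof}

The scalar problem is settled by the following lemma.

\begin{lemma}\label{lem:flat}
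Let $0<a<1$. At any maximizer of $\sum_\ell f_a(t_\ell)$ over $S_n$, all positive coordinates are equal.
\end{lemma}
\begin{proof}
Suppose that two coordinates $x\ne y$ are positive, and let $s=x+y$. Their product lies in the interior of $[0,s^2/4]$, and every point of this interval is the product of two nonnegative numbers with sum $s$. So the function $G$ of \eqref{eq:G} has an interior maximum on this interval. But by \eqref{eq:key}, $G$ is strictly decreasing for $p\le1/a$ and strictly increasing for $p\ge1/a$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bound}, $\Z$ is optimal if and only if (i) holds and each $\bm t_j$ maximizes $\sum_\ell f_{a_j}(t_\ell)$ over the compact set $S_{d_j}$. By Lemma~\ref{lem:flat}, a maximizer has some number $r$ of coordinates equal to $T/r$ and the rest zero. The value at such a point is $F_j(r)$, because $f_{a_j}(0)=0$. This proves the characterization (i)--(iii).

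For (iv), write $a=a_j$, $f=f_a$ and $F=F_j$, treat $r>0$ as a real variable, and put $t=T/r$. Then
\begin{equation}\label{eq:derivs}
f'(t)=\frac{a(1-a)t}{(1+t)(1+at)},\qquad F'(r)=f(t)-tf'(t),\qquad F''(r)=\frac{a(1-a)t^2(1-at^2)}{r(1+t)^2(1+at)^2}.
\end{equation}
From $1+t\le(1+at)/a$ and $a\log(1/a)\le1-a$ we get $f(t)\ge(1-a)(\log(1+at)-1)$. Also $tf'(t)<1-a$. As $\log8>2$, it follows that $F'(r)>0$ whenever $at\ge7$. The stated bound on $\epsilon^2$ gives $at\ge7$ for all $r\le d_j$, and so forces $r_j=d_j$.

Finally, by \eqref{eq:derivs}, $F'$ strictly decreases until $r=T\sqrt a$ and then strictly increases to its limit $0$. Being positive for small $r$, it changes sign exactly once. Thus $F$ strictly increases and then strictly decreases. So $d_j\ge2$ is its only maximizer in $\{1,\ldots,d_j\}$ exactly when $F(d_j)>F(d_j-1)$.
\end{proof}

\section{Additional Estimates on the Coding Precision}

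This appendix is not needed for Theorem~\ref{thm:main}. It measures the gap between the printed condition \eqref{eq:printed} and the exact criterion.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, fix $j$ and let $L\doteq\log(m/m_j)$.
\begin{itemize}
\item[(a)] If $\displaystyle\epsilon^4\le\frac{1}{(3+\sqrt L)^2}\,\frac{m_j}{m}\frac{d^2}{d_j^2}$, then every optimal solution has $r_j=d_j$.
\item[(b)] If $L\ge8$, $d_j\ge2$ and $\displaystyle\epsilon^4\ge\frac1L\,\frac{m_j}{m}\frac{d^2}{(d_j-1)^2}$, then every optimal solution has $r_j<d_j$.
\end{itemize}
\end{proposition}

The ratio of the two bounds tends to $1$ as $d_j$ and $L$ both tend to infinity. For $k$ equal classes we have $L=\log k$, so by (b) no absolute constant inserted in \eqref{eq:printed} can repair the original statement.

\begin{proof}
We use the notation of \eqref{eq:derivs}.

(a) Fix $0<r\le d_j$, and put $t=T/r$ and $\tau=t\sqrt a$. By hypothesis $\tau\ge3+\sqrt L$. Let
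\[
q(u)=\frac{1}{1/u+1+a+au},\qquad D=(1+t)(1+at),\qquad b=q(t)=t/D .
\]
Then $F'(r)=a(1-a)\big(\int_0^tq-tb\big)$, and it suffices to show that this is positive. The inequality $q+b^2/q\ge2b$ reads
\[
q(u)\ge b+b^2\big(a(t-u)+1/t-1/u\big).
\]
Integrating over $[b,t]$, and using $q>0$ on $(0,b)$, gives
\[
\frac{2}{b^2}\Big(\int_0^tq-tb\Big)\ge\tau^2\Big(1-\frac1D\Big)^2-\frac2D-2\log D\ge\tau^2-\frac{2(1+\tau^2)}{D}-2\log D .
\]
Now $1+\tau^2\le D\le(1+\tau)^2/\sqrt a$ and $L\le(\tau-3)^2$. The right side is therefore at least
\[
\tau^2-2-4\log(1+\tau)-L\ \ge\ 6\tau-11-4\log(1+\tau).
\]
The last expression is increasing for $\tau\ge3$ and equals $7-4\log4>0$ at $\tau=3$.

(b) We have $F'(r)=\varphi(at)-a\varphi(t)$, where
\[
\varphi(u)=\log(1+u)-\frac{u}{1+u}=\int_0^u\frac{v\,dv}{(1+v)^2}
\]
satisfies $\log u-1<\varphi(u)\le u^2/2$. At $r_0=T\sqrt{a/L}$ we have $t=\sqrt{L/a}$, so
\[
F'(r_0)<\frac{aL}2-a\Big(\frac L2+\frac{\log L}2-1\Big)<0 .
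\]
Since $F'$ changes sign only once, from positive to negative, $F$ strictly decreases on $[r_0,\infty)$. The hypothesis says that $d_j-1\ge r_0$. Hence $F(d_j)<F(d_j-1)$, and Theorem~\ref{thm:main}(iii) excludes $r_j=d_j$.
\end{proof}

\end{document}
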